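\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linktocpage=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf Neural Network Field Theory\\ at Finite Width and Arbitrary Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ferko and Mutchler showed that a single-layer network of width $N$ misses a $(2N+2)$-point function of every non-trivial mixing Euclidean quantum field theory in $d\ge2$, and conjectured a similar result for deep networks. We prove the conjecture at any depth for activations that are H\"older continuous with polynomially growing constants. The proof applies to every $d\ge1$ and every parameter law, and does not use clustering. For the usual activations at any depth, and for the whole single-layer class in $d\ge2$, the two- and four-point functions cannot both be reproduced, whatever the width. This order is optimal. Such a network is Euclidean invariant and reflection positive on cubic polynomials only if its field is a random constant. We also show that a stationary reflection positive measure gives no weight to the time-dependent outputs of any architecture that is H\"older continuous in finitely many parameters.
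\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A neural network field theory \cite{HMS,Halverson} consists of a family of field configurations $\phi_\theta$, called the architecture, and a probability law for the parameters $\theta$. Its correlation functions are the averages
\begin{align}\label{correlators}
 \E\big[\phi_\theta(f_1)\cdots\phi_\theta(f_n)\big]\,,
\end{align}
where the $f_j$ are test functions on $\R^d$. The network realizes a Euclidean quantum field theory (QFT) when these averages are the Schwinger functions of that theory. Realizations with countably many parameters exist very generally \cite{FH,FHM}. Even one parameter is enough if $\phi_\theta$ may depend on it in an arbitrary measurable way \cite{FHM}. An obstruction for finite networks must therefore use some regularity of the architecture.

Ferko and Mutchler \cite{FM} found such an obstruction for the single-layer networks
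\begin{align}\label{single}
 \phi_\theta(x)=\sum_{i=1}^N w_i\,\sigma_i(a_i\cdot x+b_i)\,,
\end{align}
with locally integrable activations of polynomial growth. Their Theorem 3 concerns a non-trivial random field in $d\ge2$ which obeys the Osterwalder--Schrader (OS) axioms and is mixing. It shows that no law for the parameters of (\ref{single}) gives the $(2N+2)$-point function of this field. The proof uses the fact that each draw of (\ref{single}) has Fourier support on $N$ lines, which fails for deep networks and is no restriction in $d=1$. They conjectured that deep networks are obstructed as well. They also asked whether a finite network can keep Euclidean invariance and reflection positivity by giving up clustering.

Several related results are known. Harvey \cite{Harvey} proved that a non-constant, Euclidean invariant, mean-square continuous field in $d\ge2$ violates reflection positivity in its two-point function, and that a finite cosine network can have the right two-point function and still violate reflection positivity. The first result leaves out networks of infinite pointwise variance, which can match a propagator exactly \cite{FM}. Four-point functions of independent cosine neurons are compared with field theory in \cite{Zhang,JR}. The closest result for deep networks is due to Hashimoto et al.\ \cite[Corollary 3.5]{Hashimoto}, who derive it from a more general statement about regular trajectories. For multilayer perceptrons in $d=1$ with any of eight specified activations, they show that a stationary law which is reflection positive on all bounded observables has constant paths. The hypotheses there concern the full law, which correlation functions need not determine, and no particular correlator is shown to fail.

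In this article we obtain the following results, none of which assumes clustering.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Arbitrary depth and dimension.} Any finite network built from H\"older maps with polynomially growing constants misses a correlator of every non-trivial OS theory, in every $d\ge1$. The order of this correlator is bounded explicitly in terms of the architecture alone. The target need not be given by a measure.
\item \textbf{The optimal order.} For the class (\ref{single}) in $d\ge2$, the order $2N+2$ can be lowered to $4$. The same order suffices, at any depth and in any dimension, for a class of activations that includes ReLU, GELU, $\tanh$ and all continuous periodic functions.
\item \textbf{Giving up clustering does not help.} If the correlators of any of these networks are Euclidean invariant and reflection positive, then the field is constant. For the networks in (ii), positivity on cubic polynomials is enough.
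\item \textbf{Field measures.} At the level of laws, H\"older dependence on finitely many parameters is already an obstruction, with no growth or moment conditions. Continuous dependence is not.
\end{enumerate}

The idea behind (i)--(iii) is that reflection positivity forces high derivatives of a field to decorrelate rapidly, even when the field itself does not cluster. A box of side $R$ then contains roughly $R^d$ variables which behave as though they were independent, as far as the $2k$-th moment is concerned. This takes roughly $R^{dk}$ different field configurations. A finite network produces only $R^\kappa$ distinguishable configurations, for some fixed $\kappa$. The counting step is a relative of the lower bound on sample spaces for $k$-wise independent variables \cite{ABI}.

Section \ref{sec:corr} states and proves the results on correlation functions, and Section \ref{sec:law} treats field measures. Section \ref{sec:examples} gives examples showing how far the statements can be improved. Section \ref{sec:conclusion} lists what remains open.

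\section{Correlation Functions of Finite Networks}\label{sec:corr}

We begin with notation. Let $\cD$ be the space of real, smooth, compactly supported functions on $\R^d$, and write $f_x(y)=f(y-x)$. Points are $x=(x^1,\mathbf x)$, with $x^1$ the Euclidean time. The coordinate vectors are $e_\mu$, and $\vartheta_\mu$ is the reflection $x^\mu\mapsto-x^\mu$. We put
\begin{align}
 Q_R=[-R,R]^d\,,\qquad \langle x\rangle=(1+|x|^2)^{1/2}\,,\qquad D=\partial_1\partial_2\cdots\partial_d\,.
\end{align}
For a random variable, $\|Z\|_n=(\E|Z|^n)^{1/n}$. Constants $C$ may change from line to line. An architecture is a measurable map $\theta\mapsto\phi_\theta$ into the real tempered distributions.

Call a tuple $F=(f_1,\dots,f_n)$ in $\cD$ \emph{$\mu$-separated} if the supports lie in pairwise disjoint closed slabs perpendicular to $e_\mu$. Our targets are families $S$ of tempered distributions $S_n\in\cS'(\R^{dn})$ with two properties for each $\mu=1,\dots,d$.
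\begin{enumerate}[label=(S\arabic*)]
\item On $\mu$-separated tuples, $S_n$ is symmetric and translation invariant.
\item The kernel $S(\vartheta_\mu F,G)$, indexed by $\mu$-separated tuples $F,G$ supported in $\{x^\mu>0\}$, is Hermitian and positive semidefinite.
\end{enumerate}
We say that (S2) holds \emph{to degree $n$} if it holds for tuples of length at most $n$. Both properties follow from the axioms E0--E3 of \cite{OS}, after any Hahn--Banach extension of the Schwinger functions to coincident points. The cluster axiom E4 is not assumed.

As in \cite{FM}, the target is \emph{non-trivial} if its two-point function has a K\"all\'en--Lehmann representation with a non-zero positive measure $\rho$. We use this only in the form
\begin{align}\label{KL}
 S_2(\vartheta_1f,f)=c_0\Big(\int f\Big)^2+\int\rho(dm^2)\int\frac{d^{d-1}\mathbf p}{(2\pi)^{d-1}\,2\omega}\,
 \Big|\int d^dx\,f(x)\,e^{-\omega x^1+i\mathbf p\cdot\mathbf x}\Big|^2\,,
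\end{align}
where $f\in\cD$ is supported in $\{x^1>0\}$ and $\omega=\sqrt{\mathbf p^2+m^2}$. In $d=1$ there is no $\mathbf p$ integral, and $\rho$ is carried by $m>0$.

For even $n$, we say that a network \emph{reproduces $S_n$ at long distance} if two conditions hold. First, there is a length $\ell$ such that (\ref{correlators}) equals $S_n(f_1,\dots,f_n)$ whenever the tuple is $\mu$-separated for some $\mu$, with slabs more than $\ell$ apart. Second,
\begin{align}\label{moment}
 \sup_x\|\phi_\theta(f_x)\|_n<\infty\qquad\text{for every }f\in\cD\,.
\end{align}
Both conditions hold if the network has the same $n$-point function as a translation invariant random field, which is the notion used in \cite{FM}. Condition (\ref{moment}) concerns smeared fields, so infinite pointwise variance is allowed.

We next describe the architectures. A \emph{feedforward network} has finitely many neurons, each of which applies its own activation to an affine combination of $x$ and of earlier neurons. The output is one more such combination, and the parameters are the coefficients. A function is \emph{almost periodic} if it is a uniform limit of trigonometric polynomials with arbitrary real frequencies. We call an activation \emph{standard} if it is continuous and
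\begin{align}\label{standard}
 \sigma(s)=c_\pm s+\pi_\pm(s)+o(1)\qquad\text{as }s\to\pm\infty\,,
\end{align}
with constants $c_\pm$ and almost periodic functions $\pi_\pm$. Examples are ReLU, leaky ReLU, ELU, GELU, SiLU, softplus, sigmoid, $\tanh$, Gaussians, and continuous periodic functions.

For a general architecture with $\theta\in\R^W$, we consider the following condition. There are $0<\alpha\le1$ and $\gamma\ge0$ such that, for each $f\in\cD$ and on each bounded set of parameters,
\begin{align}\label{sens}
 |\phi_\theta(f_x)-\phi_{\theta'}(f_x)|\le C\,\langle x\rangle^\gamma\,|\theta-\theta'|^\alpha\qquad\text{for all }x\,.
\end{align}
To see its scope, call a map between Euclidean spaces \emph{polynomially H\"older} if it is H\"older on each ball of radius $T\ge1$ about the origin, with a fixed exponent and a constant polynomial in $T$. Such maps grow polynomially, so they are closed under composition and under forming tuples. They include sums, products and all Lipschitz maps. Hence (\ref{sens}) holds whenever $\phi_\theta(x)$ is computed from $(x,\theta)$ by finitely many such operations, as in networks with gates or softmax attention. For a feedforward network with Lipschitz activations one can take $\alpha=\gamma=1$. Indeed, by induction each neuron is $O(\langle x\rangle)$ and has Lipschitz constant $O(\langle x\rangle)$ in $\theta$.

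\begin{theorem}[Obstruction at arbitrary depth]\label{thm:main}
Let $d\ge1$, and let $S$ be a non-trivial family obeying \textup{(S1)} and \textup{(S2)}. In each of the following cases, there is no parameter law for which the network reproduces both $S_2$ and $S_{2k}$ at long distance.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The network is feedforward, of any width and depth, with standard activations, and $k=2$.
\item The network is \textup{(\ref{single})}, with $\int_{-T}^T|\sigma_i|$ finite and polynomially bounded in $T$. Here $k=2$ if $d\ge2$. If $d=1$, then $k\ge2$ is an integer depending only on the architecture.
\item The network is feedforward with continuous activations, and $x$ enters only through a first layer of $N\ge1$ neurons whose activations are bounded and uniformly continuous. Here $k=N+1$, whatever the later layers.
\item The architecture obeys \textup{(\ref{sens})}, and $k\ge2$ is any integer with $k>W\gamma/(\alpha d)$.
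\end{enumerate}
\end{theorem}

Case (b) contains Theorem 3 of \cite{FM}, and the other cases establish the deep version conjectured there for the stated activations. All four follow from one statement, which says that the correct $2k$-point function makes certain derivatives of the network degenerate.

\begin{proposition}\label{prop:core}
Take an architecture and an integer $k$ as in Theorem \ref{thm:main}. Suppose that the $S_n$ with $n\le4k-2$ obey \textup{(S1)}, that \textup{(S2)} holds to degree $2k-1$, and that the network reproduces $S_{2k}$ at long distance. Then there is an integer $M\ge2$ such that
\begin{align}\label{degenerate}
 \inf_x\,\big\|\phi_\theta\big((D^Mg)_x\big)\big\|_2=0\qquad\text{for every }g\in\cD\,.
\end{align}
\end{proposition}

The hypotheses of this proposition are in force in Subsections \ref{sec:decay}--\ref{sec:single}. The first of these proves a moment inequality that is independent of the architecture, and the other three apply it.

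\subsection{A Moment Inequality from Reflection Positivity}\label{sec:decay}

Without a mass gap the operator $e^{-tH}$ need not decay, but $H^Me^{-tH}$ always decays like $t^{-M}$. This fact replaces clustering.

\begin{lemma}\label{lem:decay}
There is a number $\beta\ge0$, depending only on $S$ and $k$, with the following property. Let $g\in\cD$ be supported in $(-r,r)^d$, let $M\ge1$, and put $f=D^Mg$. If $R\ge1$, $L\ge4r$, and $x_1,\dots,x_{2k}\in Q_R$ have $\mu$-th coordinates pairwise at least $L$ apart, then
\begin{align}\label{decay}
 |S_{2k}(f_{x_1},\dots,f_{x_{2k}})|\le C\,R^\beta L^{-M}\,,
\end{align}
where $C$ does not depend on $R$, $L$ or the points.
\end{lemma}

\begin{proof}
We recall the construction of the Hamiltonian in \cite{OS}. By (S2), the $\mu$-separated tuples in $\{x^\mu>0\}$ of length at most $2k-1$ define vectors $[F]$ spanning a dense subspace of a Hilbert space, with $\langle[F],[G]\rangle=S(\vartheta_\mu F,G)$. Translation by $te_\mu$, for $t\ge0$, acts on formal linear combinations of tuples as a semigroup $T_t$, which is symmetric by (S1). Thus $\|T_t\psi\|^2\le\|\psi\|\,\|T_{2t}\psi\|$, and by iteration
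\begin{align}
 \|T_t\psi\|\le\|\psi\|^{1-2^{-j}}\,\|T_{2^jt}\psi\|^{2^{-j}}\,.
\end{align}
By temperedness $\|T_s\psi\|$ grows at most polynomially in $s$, so letting $j\to\infty$ shows that $T_t$ is a contraction. It is weakly continuous, and hence $T_t=e^{-tH}$ with $H\ge0$.

Label the points by increasing $\mu$-th coordinate. Translate them so that $x_2^\mu=r$ and $x_1=-(r+t)e_\mu$. Then $t\ge L-2r\ge L/2$. The tuple $G=(f_{x_2},\dots,f_{x_{2k}})$ is supported in $\{x^\mu>0\}$, and
\begin{align}
 \|[G]\|^2=S_{4k-2}(\vartheta_\mu G,G)\le CR^{2\beta}\,.
\end{align}
Here $\beta$ is fixed by a Schwartz norm that bounds $S_{4k-2}$. In particular, it does not depend on $M$ or $g$.

Write $f=\partial_\mu^Mh$ with $h=\prod_{\nu\ne\mu}\partial_\nu^Mg$, and let $\psi=[\vartheta_\mu(h_{-re_\mu})]$. For $s>0$,
\begin{align}
 S_{2k}(h_{-(r+s)e_\mu},G)=\langle e^{-sH}\psi,[G]\rangle\,.
\end{align}
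Differentiating $M$ times at $s=t$ gives $S_{2k}(f_{x_1},G)=\langle(-H)^Me^{-tH}\psi,[G]\rangle$. Since $\|H^Me^{-tH}\|\le(M/t)^M$, we obtain (\ref{decay}).
\end{proof}

Given $g$ and $M$, define
\begin{align}\label{Xdef}
 X(x)=\phi_\theta\big((D^Mg)_x\big)\,,\qquad X[u]=\int d^dx\,u(x)X(x)\,.
\end{align}
Each draw of $X$ is a smooth function of polynomial growth. We now show that, up to a small loss, $X$ obeys the same moment bound as white noise.

\begin{lemma}\label{lem:khintchine}
For every $\epsilon>0$ there is an $M\ge2$ such that, for every $g\in\cD$,
\begin{align}\label{khintchine}
 \|X[u]\|_{2k}\le C\,R^\epsilon\,\|u\|_{L^2}
\end{align}
for all $R\ge1$ and all complex $u\in L^2$ supported in $Q_R$. The constant does not depend on $R$ or $u$.
\end{lemma}

\begin{proof}
We use an elementary inequality from the theory of $p$-orthogonal, or superorthogonal, sums \cite{Pisier,GPRY}. For finitely many real numbers $z_i$,
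\begin{align}\label{newton}
 \Big(\sum_iz_i\Big)^{2k}\le2\sum_{i_1,\dots,i_{2k}\ \mathrm{distinct}}z_{i_1}\cdots z_{i_{2k}}+C_k\Big(\sum_iz_i^2\Big)^k\,.
\end{align}
To check it, let $s_b=\sum_iz_i^b$. By Newton's identities, the sum over distinct indices is $s_1^{2k}$ plus a fixed combination of terms $s_1^as_{b_1}\cdots s_{b_j}$ of total degree $2k$, with $a\le2k-2$ and every $b_i\ge2$. Each such term has modulus at most $|s_1|^as_2^{k-a/2}$. Young's inequality bounds the combination by $\frac12s_1^{2k}+Cs_2^k$, which gives (\ref{newton}).

Choose $M\ge2$ with $2\epsilon M/d\ge\beta+dk$. With $r$ as in Lemma \ref{lem:decay}, set $L=(4r+\ell)R^{2\epsilon/d}$. Tile space by the cubes $B_j=L(j+[0,1)^d)$, $j\in\Z^d$. By the triangle inequality, we may assume that $u$ is real and is supported on the cubes with $j$ in a single class modulo $2\Z^d$.

Let $v$ be the restriction of $u$ to any measurable set. Fix $\mu$, and split $v=\sum_iv_i$ according to the value $i$ of $j^\mu$. Points belonging to different pieces have $\mu$-th coordinates at least $L$ apart. At such separations the network correlator agrees with $S_{2k}$, so Lemma \ref{lem:decay} gives
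\begin{align}
 \sum_{\mathrm{distinct}}\Big|\E\big[X[v_{i_1}]\cdots X[v_{i_{2k}}]\big]\Big|
 \le CR^\beta L^{-M}\|v\|_{L^1}^{2k}\le CR^{\beta+dk}L^{-M}\|v\|_{L^2}^{2k}\le C\|v\|_{L^2}^{2k}\,.
\end{align}
The exchange of expectation and integration is justified by (\ref{moment}). Apply (\ref{newton}) to $z_i=X[v_i]$, take expectations, and use the triangle inequality for $\|\cdot\|_k$ on the last term. The result is
\begin{align}
 \|X[v]\|_{2k}^2\le C\|v\|_{L^2}^2+C\sum_i\|X[v_i]\|_{2k}^2\,.
\end{align}
Use this with $v=u$ and $\mu=1$, then on each resulting piece with $\mu=2$, and so on. After $d$ steps,
\begin{align}
 \|X[u]\|_{2k}^2\le C\|u\|_{L^2}^2+C\sum_j\|X[u\mathbf 1_{B_j}]\|_{2k}^2\,.
\end{align}
By (\ref{moment}), $\|X[u\mathbf 1_{B_j}]\|_{2k}\le C\|u\mathbf 1_{B_j}\|_{L^1}\le CL^{d/2}\|u\mathbf 1_{B_j}\|_{L^2}$. Since $L^{d/2}$ is a constant multiple of $R^\epsilon$, this proves (\ref{khintchine}).
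\end{proof}

Two consequences will be used repeatedly. Write $(v,u)_R=(2R)^{-d}\int_{Q_R}vu$ and $|u|_R^2=(\bar u,u)_R$. If $\mathcal U$ is a finite set of deterministic functions with $|u|_R\le1$, then summing the $2k$-th powers of (\ref{khintchine}) gives
\begin{align}\label{maximal}
 \E\max_{u\in\mathcal U}|(X,u)_R|^{2k}\le C\,(\#\mathcal U)\,R^{2k\epsilon-dk}\,.
\end{align}
A typical draw of $X$ is therefore nearly orthogonal to every member of any list much shorter than $R^{dk-2k\epsilon}$.

Also, since $k\ge2$, condition (\ref{moment}) bounds $\E|X|_R^4$ uniformly in $R$. The variables $|X|_R^2$ are thus uniformly integrable. As $\E|X|_R^2\ge\inf_x\E X(x)^2$, the conclusion (\ref{degenerate}) follows once we know that
\begin{align}\label{goal}
 |X|_R\longrightarrow0\quad\text{in probability, along some sequence }R\to\infty\,.
\end{align}

\subsection{Counting Network Outputs}\label{sec:counting}

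Say that an architecture has \emph{covering exponent} $\kappa$ if its parameter space is a countable union of measurable pieces with the following property. For each piece, each $f\in\cD$ and each $\eta>0$, there are lists of at most $CR^\kappa$ continuous real functions, one list for each $R\ge1$, such that for every $\theta$ in the piece the function $x\mapsto\phi_\theta(f_x)$ is uniformly within $\eta$ on $Q_R$ of a member of the list.

\begin{lemma}\label{lem:cover}
In case \textup{(d)} the architecture has covering exponent $W\gamma/\alpha$. In case \textup{(c)} it has covering exponent $Nd$. In case \textup{(b)} with $d=1$ it has a finite covering exponent.
\end{lemma}

\begin{proof}
In the first two cases the pieces are balls in parameter space. In case (d), it suffices to list the outputs at a net of parameters with spacing a small multiple of $R^{-\gamma/\alpha}$. Such a net has $O(R^{W\gamma/\alpha})$ points.

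In case (c), write
\begin{align}
 \phi_\theta(x)=\Psi\big(\theta',\sigma_1(a_1\cdot x+b_1),\dots,\sigma_N(a_N\cdot x+b_N)\big)\,,
\end{align}
where $\theta'$ collects the later parameters and $\Psi$ is continuous. On each piece the arguments of $\Psi$ stay in a compact set, on which $\Psi$ is uniformly continuous. Hence there is a $\delta>0$, independent of $R$, such that moving $\theta'$ and the $b_i$ by at most $\delta$, and the $a_i$ by at most $\delta/R$, changes $\phi_\theta(f_x)$ by at most $\eta$ on $Q_R$. A net with these spacings has $O(R^{Nd})$ points.

In the last case it is enough to treat one neuron, because covering exponents add under sums. Let $\tau$ be a second antiderivative of $\sigma$. It is $C^1$, and $\tau$ and $\tau'$ grow at most polynomially. For $a\ne0$,
\begin{align}
 \int dy\,w\,\sigma\big(a(x+y)+b\big)f(y)=\frac w{a^2}\int dy\,\tau\big(a(x+y)+b\big)f''(y)\,.
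\end{align}
On each piece $\{1/j\le|a|\le j,\ |w|\le j,\ |b|\le j\}$, this obeys (\ref{sens}) with $\alpha=1$ and with $\gamma$ depending only on $\sigma$. On the remaining pieces $\{a=0,\ |w\sigma(b)|\le j\}$ the neuron is a bounded constant, and a list independent of $R$ suffices.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:core} in the cases of Lemma \ref{lem:cover}]
In cases (c) and (d) we have $dk>\kappa$. In case (b) with $d=1$ we define $k$ to be the least integer $k\ge2$ with this property. Choose $\epsilon$ with $\kappa+2k\epsilon<dk$, and take $M$ from Lemma \ref{lem:khintchine}.

Fix a piece and an $\eta>0$. Let $\mathcal U_R$ consist of $0$ and the functions $v/|v|_R$, where $v$ runs over the members of the list for $f=D^Mg$ with $|v|_R\ne0$. For $\theta$ in the piece, some member $v$ has $|X-v|_R\le\eta$. Either $|v|_R=0$, or $(X,v/|v|_R)_R\ge|v|_R-\eta\ge|X|_R-2\eta$. In both cases
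\begin{align}
 |X|_R\le2\eta+\max_{u\in\mathcal U_R}|(X,u)_R|\,.
\end{align}
The maximum tends to zero in probability by (\ref{maximal}). Since $\eta$ is arbitrary and finitely many pieces carry all but an arbitrarily small probability, (\ref{goal}) follows.
\end{proof}

The tails of the parameter law played no role here, because the network was examined only on one piece at a time.

\subsection{Standard Activations}\label{sec:standard}

For standard activations we can use a much shorter list. At large scales the output is a superposition of plane waves, so it is enough to test it against one plane wave at a time.

\begin{lemma}\label{lem:cones}
Every output $z$ of a feedforward network with standard activations is uniformly continuous. Moreover, there is a finite non-empty union $Y$ of hyperplanes through the origin such that, on each component $\Gamma$ of $\R^d\setminus Y$,
\begin{align}\label{cones}
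 z(x)=\lambda_\Gamma(x)+\pi_\Gamma(x)+o(1)\qquad\text{as }\dist(x,Y)\to\infty\,,
\end{align}
with $\lambda_\Gamma$ linear and $\pi_\Gamma$ almost periodic on $\R^d$.
\end{lemma}

\begin{proof}
A standard activation is uniformly continuous by (\ref{standard}), which gives the first claim. Property (\ref{cones}) holds for affine functions and persists when $Y$ is enlarged, so it is preserved by linear combinations. It remains to pass from $z$ to $\sigma\circ z$. We use the fact that almost periodic functions form a uniformly closed algebra of bounded functions. By the Weierstrass theorem, a continuous function of a real almost periodic function is again almost periodic.

If $\lambda_\Gamma=0$, then $\sigma\circ z=\sigma\circ\pi_\Gamma+o(1)$ on $\Gamma$, as required. If $\lambda_\Gamma\ne0$, add its kernel to $Y$. On each new component inside $\Gamma$, the function $z$ tends to $+\infty$ or to $-\infty$ as $\dist(x,Y)\to\infty$. There,
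\begin{align}
 \sigma\circ z=c_\pm\lambda_\Gamma+c_\pm\pi_\Gamma+\pi_\pm\circ(\lambda_\Gamma+\pi_\Gamma)+o(1)\,.
\end{align}
The third term is a uniform limit of linear combinations of functions $e^{i\xi\lambda_\Gamma}e^{i\xi\pi_\Gamma}$ with $\xi\in\R$, so it is almost periodic.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:core} in case \textup{(a)}]
Take $M$ from Lemma \ref{lem:khintchine} with $k=2$ and $\epsilon=1/10$. Since $M\ge2$, the test function $D^Mg$ annihilates affine functions. By Lemma \ref{lem:cones}, each draw of $X$ is therefore bounded, and on each cone $\Gamma$ it equals $\tilde\pi_\Gamma+o(1)$ for an almost periodic function $\tilde\pi_\Gamma$.

Fix a box $B\subset Q_1$ with rational corners and a positive integer $j$. Apply (\ref{maximal}) to the functions $\mathbf 1_{RB}(x)e^{ip\cdot x}$ with $p\in R^{-3/2}\Z^d$ and $|p|\le j$. There are $O(R^{3d/2})$ of them, so the right side is $O(R^{2/5-d/2})=O(R^{-1/10})$. This is summable along $R=2^n$, and hence the maximum tends to zero almost surely along that sequence. Rounding an arbitrary $p$ to the grid changes $e^{ip\cdot x}$ by $O(R^{-1/2})$ on $Q_R$. Since $X$ is bounded, we conclude that with probability one,
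\begin{align}\label{waves}
 \big(X,\mathbf 1_{RB}\,e^{ip\cdot x}\big)_R\longrightarrow0\qquad(R=2^n\to\infty)
\end{align}
simultaneously for all $p\in\R^d$ and all rational boxes $B\subset Q_1$.

Fix a draw for which (\ref{waves}) holds, let $K=\sup|X|$, and let $\eta>0$. Choose trigonometric polynomials $t_\Gamma$ uniformly within $\eta$ of $\tilde\pi_\Gamma$. Choose finite unions $B_\Gamma\subset\Gamma\cap Q_1$ of non-overlapping closed rational boxes, which together fill all but a fraction $\eta^2$ of $Q_1$. The sets $RB_\Gamma$ recede from $Y$ as $R$ grows, so $v_R=\sum_\Gamma\mathbf 1_{RB_\Gamma}t_\Gamma$ obeys $\limsup|X-v_R|_R\le\eta(1+K)$. By (\ref{waves}), $(X,v_R)_R\to0$. Therefore
\begin{align}
 \limsup_{R=2^n}|X|_R^2=\limsup_{R=2^n}|(X,X-v_R)_R|\le\eta K(1+K)\,.
\end{align}
Letting $\eta\to0$ proves (\ref{goal}).
\end{proof}

\subsection{Single-Layer Networks}\label{sec:single}

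In the remaining case the activations have almost no regularity. We follow \cite{FM} in dividing momentum space into angular sectors, most of which a given draw does not meet. Lemma \ref{lem:khintchine} lets us detect this with a fourth moment.

\begin{proof}[Proof of Proposition \ref{prop:core} in case \textup{(b)} with $d\ge2$]
Again take $M$ from Lemma \ref{lem:khintchine} with $k=2$ and $\epsilon=1/10$. Split a Schwartz function $u$ over $Q_1$ and the shells $Q_{2^n}\setminus Q_{2^{n-1}}$, and apply (\ref{khintchine}) to each part. Since $\sum_n2^{n/10}2^{-n/5}$ converges,
\begin{align}\label{weighted}
 \|X[u]\|_4\le C\,\|\langle x\rangle^{1/5}u\|_{L^2}\le C\,\|\hat u\|_{L^2}^{4/5}\,\|\hat u\|_{H^1}^{1/5}\,.
\end{align}
The second step uses H\"older's inequality and Plancherel's theorem.

Each neuron is constant in the directions perpendicular to $a_i$, so its Fourier transform is supported on the line $\R a_i$ \cite[Lemma 4]{FM}. Since $X$ is a convolution of $\phi_\theta$, we have $X[u]=0$ whenever $\supp\hat u$ misses these $N$ lines.

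Suppose first that $\hat u$ is smooth, with compact support disjoint from $V=\{p^1=p^2=0\}$. For large $J$, take a smooth partition of unity $\chi_1,\dots,\chi_J$ in the polar angle of $(p^1,p^2)$. We choose $\chi_j$ supported in the arc of length $4\pi/J$ centered at $2\pi j/J$, with derivative $O(J)$. The functions $\hat u_j=\chi_j\hat u$ obey
\begin{align}
 \|\hat u_j\|_{L^2}\le CJ^{-1/2}\,,\qquad\|\hat u_j\|_{H^1}\le CJ^{1/2}\,,
\end{align}
so (\ref{weighted}) gives $\|X[u_j]\|_4\le CJ^{-3/10}$. A line through the origin meets at most six of the sets $\supp\hat u_j$. In every draw, at most $6N$ terms of $X[u]=\sum_jX[u_j]$ are therefore non-zero, and
\begin{align}
 \E|X[u]|^4\le(6N)^3\sum_{j=1}^J\E|X[u_j]|^4\le CN^3J^{-1/5}\,.
\end{align}
Letting $J\to\infty$ shows that $X[u]=0$ almost surely.

Now let $\hat u$ be any smooth function of compact support. A smooth cutoff of $\hat u$ to the $\delta$-neighborhood of $V$ has $L^2$ norm $O(\delta)$ and $H^1$ norm $O(1)$, because $V$ has codimension two. Its contribution tends to zero with $\delta$ by (\ref{weighted}), and the remainder has just been treated. So again $X[u]=0$ almost surely. A countable family of such $u$ is dense in Schwartz space. Hence $X$ vanishes identically with probability one, which proves (\ref{degenerate}).
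\end{proof}

\subsection{Consequences}\label{sec:consequences}

Proposition \ref{prop:core} is now established in every case, and we can compare it with the two-point function.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that the network reproduces $S_2$ and $S_{2k}$ at long distance, with a common length $\ell>0$. Take $M$ from Proposition \ref{prop:core}. Choose a non-zero $g\ge0$ in $\cD$ supported in $\{x^1>\ell\}$, and put $f=D^Mg$ and $h=\vartheta_1f$. After integration by parts, the innermost integral in (\ref{KL}) has modulus
\begin{align}
 \omega^M\prod_{\mu=2}^d|p^\mu|^M\,\Big|\int d^dx\,g(x)\,e^{-\omega x^1+i\mathbf p\cdot\mathbf x}\Big|\,.
\end{align}
For each mass, this is positive for almost every $\mathbf p$ near the origin. In $d=1$ it is positive because $\omega=m>0$. Since $\int f=0$ and $\rho\ne0$, we get $S_2(h,f)>0$. For every $x$,
\begin{align}
 0<S_2(h,f)=\E\big[\phi_\theta(h_x)\phi_\theta(f_x)\big]\le\|\phi_\theta(f_x)\|_2\,\sup_y\|\phi_\theta(h_y)\|_2\,.
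\end{align}
The supremum is finite by (\ref{moment}), so this contradicts (\ref{degenerate}).
\end{proof}

We may also take the target to be the network's own correlators. For these architectures, this answers the question in \cite{FM} of what can be kept if clustering is dropped.

\begin{corollary}\label{cor:constant}
Take an architecture and an integer $k$ as in Theorem \ref{thm:main}, with any parameter law. Suppose that the correlators up to order $4k-2$ are finite, tempered and Euclidean invariant, and are reflection positive on polynomials of degree at most $2k-1$. Then $\phi_\theta$ is almost surely constant. In case \textup{(a)}, and in case \textup{(b)} with $d\ge2$, degree three suffices.
\end{corollary}

\begin{proof}
The correlators obey (S1), and obey (S2) to degree $2k-1$. Translation invariance gives (\ref{moment}), and turns (\ref{degenerate}) into $\E\,\phi_\theta(D^Mg)^2=0$ for all $g\in\cD$. By the Bochner--Schwartz theorem, $\E|\phi_\theta(f)|^2=\int|\hat f|^2d\nu$ for a tempered positive measure $\nu$. It follows that $\nu$ is supported in $\{p^1\cdots p^d=0\}$. In $d=1$ this set is the origin. In $d\ge2$ the support of $\nu$ is rotation invariant, so again it contains no other point. Thus $\phi_\theta(\partial_\mu g)=0$ almost surely for each $\mu$ and $g$. Taking a countable dense set of $g$ finishes the proof.
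\end{proof}

\section{Field Measures of Finite Networks}\label{sec:law}

The growth conditions in Section \ref{sec:corr} were used to work with only finitely many moments. If reflection positivity is known for bounded observables, they can be removed. In this section distributions need not be tempered, and no moments are assumed.

A random distribution $\Phi$ on $\R^d$ is \emph{stationary} if its law is invariant under time translations. Its law is \emph{reflection positive} if
\begin{align}\label{fullRP}
 \E\big[\overline{A(\vartheta_1\Phi)}\,A(\Phi)\big]\ge0
\end{align}
for every bounded, complex, measurable function $A$ of the variables $\Phi(f)$ with $\supp f\subset\{x^1>0\}$. We first show that the values of such a field at $n$ separated times fill out $n$ dimensions, wherever the field is changing in time.

\begin{lemma}\label{lem:dimension}
Let $\Phi$ be stationary with a reflection positive law, and let $(g_1,\dots,g_n)$ be $1$-separated. If $E\subset\R^n$ has Hausdorff dimension less than $n$, then
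\begin{align}
 \Big\{\big(\Phi(g_1),\dots,\Phi(g_n)\big)\in E\,,\quad\Phi(\partial_1g_j)\ne0\text{ for all }j\Big\}
\end{align}
is a null set.
\end{lemma}

\begin{proof}
The construction in Lemma \ref{lem:decay} applies to bounded observables with the form (\ref{fullRP}); see also \cite{GJ}. It gives vectors with $\|[A]\|\le\sup|A|$, on which time translation acts as $e^{-tH}$ with $H\ge0$. Continuity in $t$ holds because time translations are strongly continuous on $L^2$ of the law, as one checks on bounded continuous functions of finitely many smeared fields.

Order the $g_j$ in time, and set $\psi_j(s)=\Phi((g_j)_{se_1})$. These are smooth random functions with $\psi_j'(0)=-\Phi(\partial_1g_j)$. Fix $c>0$ smaller than a quarter of every gap between the slabs. Given a cube $I_1\times\dots\times I_n$ of side $\epsilon$, let $A_j(s)$ be the indicator of the event
\begin{align}
 \psi_j(s)\in I_j\qquad\text{and}\qquad|\psi_j'|\ge c\ \text{ on }[s-c,s+c]\,.
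\end{align}
For $\xi\in[0,\infty)^n$, define
\begin{align}
 G(\xi)=\E\prod_{j=1}^nA_j(\xi_1+\dots+\xi_j)\,.
\end{align}

By stationarity, $G$ does not depend on $\xi_1$. Fix $j\ge2$ and all variables other than $\xi_j$. At $\xi_j=0$, the first $j-1$ factors are separated in time from the rest by more than $2c$, and increasing $\xi_j$ translates the rest rigidly. Hence $G=\langle\Psi,e^{-(c+\xi_j)H}\Psi'\rangle$ for two vectors of norm at most one. For every $M\ge1$, every $j$ and every cube, it follows that
\begin{align}\label{smoothG}
 |\partial_{\xi_j}^MG|\le(M/c)^M\qquad\text{on }[0,\infty)^n\,.
\end{align}
Taylor's theorem and the equivalence of norms on polynomials of degree less than $M$ give, for any $w\in C^M[0,h]$,
\begin{align}
 |w(0)|\le C_M\Big(\frac1h\int_0^h|w|+h^M\sup|w^{(M)}|\Big)\,.
\end{align}
Apply this to $G\ge0$ in each variable in turn, and then substitute $s_j=\xi_1+\dots+\xi_j$. We find
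\begin{align}\label{Gzero}
 G(0)\le Ch^{-n}\int_{[0,h]^n}G+Ch^M\le Ch^{-n}\,\E\prod_{j=1}^n\int_0^{nh}ds\,A_j(s)+Ch^M\,.
\end{align}

Suppose that $nh\le c$. If $A_j(s)=1$ for some $s\in[0,nh]$, then $|\psi_j'|\ge c$ on all of $[0,nh]$. In that case $\psi_j$ is monotone there and spends a time at most $\epsilon/c$ in $I_j$. Each of the last integrals in (\ref{Gzero}) is thus at most $\epsilon/c$. Given $\delta>0$, take $h=\epsilon^{\delta/n}$ and $M\ge n^2/\delta$. Then $G(0)\le C\epsilon^{n-\delta}$ for all small $\epsilon$, uniformly in the position of the cube.

Choose $\delta$ with $n-\delta>\dim E$. We can cover $E$ by small cubes with $\sum_i\epsilon_i^{n-\delta}$ as small as we like. So there is zero probability that $(\psi_j(0))_j\in E$ while $|\psi_j'|\ge c$ on $[-c,c]$ for all $j$. Letting $c\to0$ along a sequence proves the lemma.
\end{proof}

Call an architecture \emph{piecewise H\"older} if its parameter space is a countable union of subsets of some $\R^W$, and for each subset there is an $\alpha>0$ such that all the maps $\theta\mapsto\phi_\theta(f)$, $f\in\cD$, are $\alpha$-H\"older on it. This includes every finite network with locally H\"older activations, however fast they grow or oscillate.

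\begin{theorem}[Dimension obstruction]\label{thm:law}
Let $d\ge1$, let $\Phi$ be stationary with a reflection positive law, and let $\phi_\theta$ be a piecewise H\"older architecture. Almost surely, either $\partial_1\Phi=0$ or $\Phi$ differs from every $\phi_\theta$. In particular, if the network's own law is stationary and reflection positive, then almost every draw is independent of time.
\end{theorem}

\begin{proof}
Fix one subset of parameters, with exponent $\alpha$, and an integer $n>W/\alpha$. Let $g\in\cD$, and put $g^{(i)}=g_{iLe_1}$ for $i\in\Z$, where $L$ exceeds the time extent of $\supp g$. For any $i_1<\dots<i_n$, the image of the subset under
\begin{align}
 \theta\longmapsto\big(\phi_\theta(g^{(i_1)}),\dots,\phi_\theta(g^{(i_n)})\big)
\end{align}
has Hausdorff dimension at most $W/\alpha<n$. Apply Lemma \ref{lem:dimension} to each of these countably many tuples. Almost surely, if $\Phi=\phi_\theta$ for some $\theta$ in the subset, then $\Phi(\partial_1g^{(i)})\ne0$ for fewer than $n$ values of $i$.

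By Poincar\'e recurrence, almost every draw with $\Phi(\partial_1g)\ne0$ has infinitely many such values. So $\Phi(\partial_1g)=0$ for almost every draw that is an output of this subset. Taking the union over all subsets and over a countable dense set of $g$ proves the theorem.
\end{proof}

This extends Corollary 3.5 of \cite{Hashimoto} from the activations listed there to all piecewise H\"older architectures, in any dimension. It also shows that no such architecture reproduces all the correlators of a stationary, time-dependent, reflection positive field whose law is determined by its moments.

\section{Examples and Sharpness}\label{sec:examples}

\subsection{Low Orders}

A single cosine neuron can reproduce the two-point function of the massive free field \cite[Section 3.2]{FM}. Its phase is uniform, so its odd correlators vanish whenever they exist. The value $k=2$ in Theorem \ref{thm:main} therefore cannot be lowered.

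Degree three in Corollary \ref{cor:constant} is also optimal, at least in $d=1$. Consider the network $\phi_\theta(t)=\cos(at+b)$, also discussed in \cite{FM}, where $b$ is a uniform phase and $a$ is an independent Cauchy variable with $\E\,e^{ias}=e^{-m|s|}$. It is stationary and non-constant. We claim that it is reflection positive on quadratic polynomials.

A polynomial of degree at most two in fields at positive times has the form $\sum_{|j|\le2}e^{ijb}A_j(a)$. Time reflection sends $a$ to $-a$. After averaging over $b$, the left side of (\ref{fullRP}) becomes
\begin{align}
 \sum_{|j|\le2}\E\big[\overline{A_j(-a)}\,A_j(a)\big]\,.
\end{align}
For $j\ne0$ we have $A_j(a)=\int_0^\infty ds\,w_j(s)e^{\pm ias}$, with the sign of $j$. The corresponding term equals $|\int_0^\infty ds\,w_j(s)e^{-ms}|^2$. The function $A_0$ is a constant plus a superposition of the functions $\cos a(t-t')$. It is even, so its term equals $\E|A_0|^2$. All terms are non-negative, which proves the claim.

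\subsection{High Orders}

In case (d) no fixed order works for all architectures. The next example uses frequencies with no short additive relations, a classical device in harmonic analysis \cite{Rudin}.

\begin{proposition}\label{prop:example}
Let $d\ge1$, $n\ge2$ and $m>0$. There is a distribution-valued architecture with one parameter, obeying \textup{(\ref{sens})} with $\alpha=1$ and $\gamma=d(n-1)$, which reproduces all correlators of order at most $n$ of the free field of mass $m$.
\end{proposition}

By Theorem \ref{thm:main}(d), this architecture fails at order $2n$. The bound in that case is thus sharp to within a factor of two.

\begin{proof}
Let $\theta$ be uniform on $[0,2\pi]$. We first find a real trigonometric polynomial $q$ of period $2\pi$ such that $q(\theta)$ has the first $n$ moments of a standard Gaussian. Gauss--Hermite quadrature gives a step function $q_0$ with these moments and with $n$ distinct values. The map $q\mapsto(\E\,q^a)_{a=1}^n$ is $C^1$ on $L^n$. Its derivative at $q_0$ is onto, since $1,q_0,\dots,q_0^{n-1}$ are linearly independent. By density, the derivative is invertible on some $n$-dimensional space of trigonometric polynomials. By the implicit function theorem, any trigonometric polynomial close enough to $q_0$ in $L^n$ can be corrected by an element of this space so as to have exactly the required moments.

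Next choose positive integers $\nu_1,\nu_2,\dots$ one at a time. We require that no combination of at most $n$ of them, with distinct indices and with non-zero integer coefficients of modulus at most $n\deg q$, should vanish. At step $i$ only $O(i^{n-1})$ values are forbidden, so we can arrange $\nu_i\le Ci^{n-1}$. Expanding in Fourier modes shows that joint moments of the variables $q(\nu_i\theta)$ of total degree at most $n$ factorize. They are therefore those of independent standard Gaussians.

Take $\chi\in\cD$ supported in $(-1,1)^d$ with $\sum_{j\in\Z^d}\chi(y-j)^2=1$. For $j,l\in\Z^d$, set
\begin{align}
 c_{j,l}(f)=2^{-d/2}\int d^dy\,\chi(y)\big(\cos\pi l\cdot y+\sin\pi l\cdot y\big)\,\big((m^2-\Delta)^{-1/2}f\big)(y+j)\,.
\end{align}
Parseval's identity on $Q_1$ shows that $\sum_{j,l}c_{j,l}(f)c_{j,l}(f')$ is the free covariance. Integration by parts gives $|c_{j,l}(f_x)|\le C\langle j-x\rangle^{-A}\langle l\rangle^{-A}$ for every $A$, with $C$ a Schwartz seminorm of $f$. Number the pairs $(j,l)$ by $i=1,2,\dots$ in increasing order of $\langle j\rangle^d\langle l\rangle^{d+1}$. At most $CT$ pairs have weight at most $T$, so $i\le C\langle j\rangle^d\langle l\rangle^{d+1}$. Define
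\begin{align}
 \phi_\theta(f)=\sum_iq(\nu_i\theta)\,c_i(f)\,.
\end{align}
The series converges absolutely and defines a tempered distribution. Its correlators up to order $n$ obey Wick's rule with the free covariance. Finally,
\begin{align}
 |\partial_\theta\phi_\theta(f_x)|\le C\sum_i\nu_i\,|c_i(f_x)|\le C\langle x\rangle^{d(n-1)}\,,
\end{align}
which is (\ref{sens}).
\end{proof}

\subsection{Continuous Architectures}

H\"older continuity cannot be weakened to continuity in Theorem \ref{thm:main}(d) or in Theorem \ref{thm:law}. This follows from a small refinement of the one-parameter construction in \cite{FHM}.

The space $\cS'(\R^d)$ is a union of weak-$*$ compact metrizable sets $K_0,K_1,\dots$. Each $K_j$ is a continuous image of a Cantor set, which we place in $[2j,2j+1]$ with the endpoints included. Interpolating linearly across the gaps gives a surjection $\theta\mapsto\phi_\theta$ from $[0,\infty)$ onto $\cS'(\R^d)$ for which every $\phi_\theta(f)$ is continuous. The least preimage is a measurable function of the distribution, since the image of each interval $[0,t]$ is compact. Pushing any field measure forward by this function gives a parameter law that realizes it.

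\section{Conclusion}\label{sec:conclusion}

The finite-width obstruction of \cite{FM} does not depend on a single layer, on mixing, or on $d\ge2$. Reflection positivity and translation invariance already demand more field configurations in a large box than a regular finite network can supply. With standard activations the shortage appears in the four-point function, and no increase in width or depth removes it.

Several questions remain. For deep networks our results assume some continuity, and we have not settled the conjecture for deep networks with arbitrary measurable activations. For single-layer networks with general activations in $d=1$ we obtain a finite order, and we do not know whether order four always suffices. We also do not know whether rotation invariance lowers the degree in Corollary \ref{cor:constant} from three to two when $d\ge2$.

Finally, Theorem \ref{thm:main} uses arbitrarily large boxes, and it does not prevent a network from giving a good approximation in a fixed volume. Tracking the constants in Lemma \ref{lem:khintchine} for a specific theory should give a lower bound on the size of a network in terms of the volume and the accuracy required.

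\end{document}
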